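# Minimax Rebalancing of the High-Dimensional Minimum-Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor estimates the global minimum variance (GMV) portfolio of $p$ assets from consecutive samples of size $n$ and carries forward only the portfolio she holds. Dynamic shrinkage combines this portfolio linearly with the new sample portfolio, treating it like a deterministic target with the same loss. We show that an estimated target is worth more, and determine how much more. An explicit rule, which re-optimizes nested groups of assets with different intensities, has a strictly smaller limiting loss than linear shrinkage for every covariance matrix. It needs only four moments and also works for $p>n$. For normal returns it is asymptotically minimax, at each date, among all functions of the holding portfolio and the new sample. Over $T$ dates with $p/n\to c$ close to one, nested rules lower the terminal loss from $c/((1-c)T)$ to about $\log^2(1-c)/(2T)$. At $c=1$, where linear shrinkage stops learning, they attain $\log^2T/(2T)$. Both constants are sharp among nested rules.

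***Keywords:*** minimum variance portfolio; random shrinkage target; minimax estimation; model averaging; random matrix theory

**JEL classification:** G11, C13, C44, C55

## 1 Introduction

Let $\Sigma$ be the covariance matrix of $p$ asset returns. Among the portfolios $w$ with $w^\top\mathbf 1=1$, the smallest variance $V_{GMV}=1/\mathbf 1^\top\Sigma^{-1}\mathbf 1$ is attained by $w_{GMV}=V_{GMV}\Sigma^{-1}\mathbf 1$. Any other portfolio is judged by its relative loss
$$r(w)=w^\top\Sigma w/V_{GMV}-1 .$$
Replacing $\Sigma$ by the sample covariance matrix of $n$ observations gives the sample portfolio $\hat w_S$. Its loss tends to $c/(1-c)$ when $p/n\to c<1$.

This loss can be reduced by shrinking the weights towards a target (Frahm and Memmel (2010), Bodnar et al. (2018)), by shrinking the sample eigenvalues (Ledoit and Wolf (2017)), or by doing both (Bodnar et al. (2024)). Bodnar, Parolya and Thorsén (2021) make the first approach dynamic. At date $i$ a fresh sample arrives, with $p/n_i\to c_i<1$, and the investor moves to $\hat w_i=\psi_i\hat w_{S;i}+(1-\psi_i)\hat w_{i-1}$. By their Theorem 2.1, the optimal intensities give limiting losses that satisfy
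$$\frac1{r_i^{\rm lin}}=\frac1{r_{i-1}^{\rm lin}}+\frac{1-c_i}{c_i}. \tag{1.1}$$

The same formula holds for a deterministic target. Yet the investor knows more about her holding portfolio than its loss: she knows that its error is sampling noise. Can this knowledge be used when nothing is assumed about $\Sigma$? If so, what is the best rule?

We answer both questions. Suppose that the holding portfolio is an earlier sample portfolio, or a weighted average of such portfolios, with limiting loss $r$. Then the minimax loss $\Phi$ after one more sample is given, for every $c>0$, by
$$\frac1{1+\Phi}=(1-c)_++\frac cr\,\operatorname{artanh}\frac{r\min(c,1)}{c+r\max(c,1)} . \tag{1.2}$$
Replacing $\operatorname{artanh}y$ by $y$ gives (1.1) when $c<1$, and the unchanged loss $r$ when $c\ge1$. The improvement is therefore always strict. We also find the minimax rule at all later dates, and the sharp behaviour of the new class of rules over long horizons. The case $p>n$, which Bodnar et al. (2021) leave open, is included.

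Our rule averages nested least squares fits, an idea from model averaging (Hansen (2007)). The one-sample limiting risk of such averages is known; see Ando and Komaki (2023) and, closest to us, Chen et al. (2026, Theorem 3.3). The dynamic problem requires more, since we must follow where the remaining error is located. Those results also contain no lower bound over all estimators.

In regression, Dicker (2013) shows that linear shrinkage is asymptotically best among linearly equivariant estimators, and Dicker (2016) proves minimaxity of ridge regression for a known covariance matrix. Dobriban and Sheng (2021) compute the loss of averaged least squares fits. Our rule is equivariant only under triangular transformations. The use of this group to improve on fully equivariant procedures goes back to James and Stein (1961), and our lower bound begins with a Hunt–Stein reduction.

Section 2 states the results, Section 3 compares them with linear shrinkage, and Section 4 concludes. All proofs are in the appendix.

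## 2 Nested rebalancing of the GMV portfolio

The samples are independent $p\times n_i$ matrices
$$Y_i=\mu\mathbf 1^\top+\Sigma^{1/2}X_i,\qquad i=0,\dots,T .$$
The entries of $X_i$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The matrix $\Sigma$ is positive definite and otherwise arbitrary. We let $p\to\infty$ with $T$ fixed and $p/n_i\to c_i\in(0,\infty)$. Except in Section 2.3, the initial portfolio $\hat w_0$ is the sample portfolio of $Y_0$, where $c_0<1$. Its limiting loss is $r_0=c_0/(1-c_0)$.

Fix any ordering of the assets and put $d=p-1$. Let $w$ be the holding portfolio and $S$ the current sample covariance matrix. For $0\le k\le d$, let $w^{[k]}$ minimize the sample variance among the portfolios that differ from $w$ only in the first $k+1$ assets. Thus $w^{[0]}=w$ and $w^{[d]}=\hat w_S$. The *nested rule* with intensity function $\psi$ moves from $w$ to
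$$w+\sum_{k=1}^{d}\psi(k/d)\,\big(w^{[k]}-w^{[k-1]}\big). \tag{2.1}$$
A constant $\psi$ gives linear shrinkage.

At a date with ratio $c$, write $x(t)=(1-ct)_+$. We call $\psi:(0,1]\to\mathbb R$ *feasible* if it is deterministic, left-continuous, of bounded variation, and zero on $\{x<\epsilon\}$ for some $\epsilon>0$. The last condition is vacuous when $c<1$. The minimizers needed in (2.1) are then unique with probability tending to one. Throughout, $0/0=0$.

**Theorem 2.1.** *Let $\hat w_i$ be obtained from $\hat w_{i-1}$ by (2.1) with a feasible $\psi_i$. Put $\rho_0\equiv r_0$. With $c=c_i$, $\psi=\psi_i$ and $\rho=\rho_{i-1}$, define*
$$
\begin{aligned}
\rho_i(t)&=(1-\psi(t))^2\rho(t)+\frac{c\,\sigma(t)}{x(t)}+\int_t^1\frac{c^2\sigma(s)}{x(s)^2}\,ds,\\
\sigma(t)&=\psi(t)^2+\int_t^1(\psi(t)-\psi(s))^2\rho(s)\,ds .
\end{aligned}\tag{2.2}
$$
*Then $r(\hat w_i)\to r_i:=\int_0^1\rho_i$ in probability, uniformly in $\mu$ and $\Sigma$.*

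The density $\rho_i$ locates the error: $\int_t^1\rho_i$ is the loss that cannot be removed by trading the first $tp$ assets. A constant $\psi$ keeps a constant density constant. The recursion involves no unknown parameters.

### 2.1 Optimal rebalancing at each date

Fix a date $i$, and write $c=c_i$ and $\rho=\rho_{i-1}$. Define
$$v(t)=1+\int_t^1\rho,\qquad q=\frac{x^2\rho}{v\,(cv+x\rho)},\qquad I=\int_0^1\frac{q\rho}{v},\qquad \frac1{1+\Phi}=\frac1{v(0)}+I . \tag{2.3}$$

**Theorem 2.2.**

*(i) The infimum of $r_i$ over feasible $\psi_i$ equals $\Phi$. For $c<1$ it is attained at*
$$\psi^*(t)=(1+\Phi)\Big(q(t)+\int_t^1\frac{q\rho}{v}\Big). \tag{2.4}$$
*For $c\ge1$ it is approached, as $\epsilon\downarrow0$, by replacing $q$ with $q\,1\{x\ge\epsilon\}$ in (2.3) and (2.4).*

*(ii) If $\rho\equiv r>0$, then $\Phi$ is given by (1.2).*

*(iii) If all $c_j<1$ and (2.4) is used at every date, then $r_j<r_j^{\rm lin}$ for every $j\ge1$.*

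The main result is that no other use of the same information does better.

**Theorem 2.3.** *Let the returns be normal, and let $\hat w_{i-1}$ be produced by any feasible $\psi_1,\dots,\psi_{i-1}$. For every sequence of measurable portfolio rules $F_p$ and every $\delta>0$,*
$$\inf_{\Sigma}\ \mathbb P_\Sigma\Big(r\big(F_p(\hat w_{i-1},Y_i)\big)\le\Phi-\delta\Big)\longrightarrow0 .$$
*This holds even if $\mu=0$ is known.*

**Remark 2.4.** The competitors in Theorem 2.3 include ridge and nonlinear shrinkage, combined with the holding portfolio and tuned in any way. They may do better for particular matrices $\Sigma$, but they cannot guarantee a loss below $\Phi$. The nested rule has the same limiting loss for every $\Sigma$ and every ordering.

**Remark 2.5.** An arbitrary ordering helps for the following reason. The $k$th increment in (2.1) is estimated with about $n-k$ degrees of freedom, so early increments are more reliable. The error of a deterministic target could lie entirely in the unreliable increments. Sampling error is spread over all of them in known proportions.

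### 2.2 Optimal rebalancing over a long horizon

Theorem 2.2, like (1.1), minimizes the loss at the next date. Now let $c_1=\dots=c_T=c$, and let $r_T^{\rm opt}$ be the infimum of $r_T$ over all feasible $\psi_1,\dots,\psi_T$.

**Theorem 2.6.** *Let $T\to\infty$ with $r_0$ and $c$ fixed.*

*(i) If $c<1$ and $\ell=\log\frac1{1-c}$, then*
$$\tfrac12\ell^2\le\liminf T\,r_T^{\rm opt}\le\limsup T\,r_T^{\rm opt}\le\tfrac12(\ell+2)^2 .$$

*(ii) If $c\ge1$, then*
$$1+r_T^{\rm opt}=\Big(1+r_0\big(1-\tfrac1c\big)\Big)\Big(1+(1+o(1))\frac{\log^2T}{2T}\Big).$$

By comparison, $Tr_T^{\rm lin}\to e^\ell-1$. The upper bounds use intensities $\psi_i=\alpha_ix$, with $\alpha_i$ decreasing roughly geometrically. Such schedules are familiar from stochastic gradient descent (Ge et al. (2019)).

**Remark 2.7.** The lower bounds in Theorem 2.6 concern nested rules only. Some restriction is needed over several dates, because an arbitrary measurable rule could store all past data in remote decimal places of the weights.

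### 2.3 A deterministic initial target

Suppose that the investor starts from a deterministic portfolio $\mathbf b$, whose error has an unknown location. Fix $0=t_0<\dots<t_m=1$ with $m\ge2$. At each date, put $w_j=w^{[\lfloor t_jd\rfloor]}$ and move to
$$\sum_{j=0}^m\hat\nu_jw_j,\qquad \hat\nu=\frac{\hat K^{-1}\mathbf 1}{\mathbf 1^\top\hat K^{-1}\mathbf 1},\qquad \hat K_{jl}=\frac{w_j^\top Sw_l}{x(t_j)x(t_l)} . \tag{2.5}$$
The denominator of $\hat K_{jl}$ is a correction of generalized cross-validation type.

**Theorem 2.8.** *Let all $c_i=c<1$, let $\hat w_0=\mathbf b$ with $r(\mathbf b)\to r_0\in(0,\infty)$, and use (2.5) at every date. For each $i\ge2$ there is $\delta>0$, depending only on $i$, $c$, $r_0$ and the grid, such that $\mathbb P\big(r(\hat w_i)\le r_i^{\rm lin}-\delta\big)\to1$.*

## 3 Comparison with linear shrinkage

The numbers in this section are evaluations of the limit formulas. No simulation is reported.

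For two samples of equal size, $r=c/(1-c)$, and (1.2) becomes
$$\frac1{1+\Phi}=(1-c)\Big(1+\frac12\log\frac1{1-c}\Big).$$
The ratio $r_1^{\rm lin}/\Phi$ is therefore unbounded as $c\to1$.

| $c$ | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|
| linear shrinkage | 0.500 | 2.00 | 4.50 | 49.5 |
| minimax rule | 0.485 | 1.77 | 3.65 | 29.3 |

At $c=1$ we obtain $1+\Phi=2r/\log(1+2r)$. A loss of $4$, for example, falls to $2.64$.

A sample portfolio built from $N$ observations has $p/r\approx N-p$, so the increase of $p/r$ measures the worth of a new sample in observations. By (1.1), linear shrinkage extracts $n-p$ observations. For a constant density and $r\to0$, (2.3) gives $1/\Phi-1/r\to c^{-1}\int_0^1x^2$. The minimax step thus extracts
$$n-p+\frac{p^2}{3n}\quad\text{if }n\ge p,\qquad\qquad\frac{n^2}{3p}\quad\text{if }n\le p .$$
For $n=250$ and $p=200$, a design used by Bodnar et al. (2021), this is $103$ observations instead of $50$.

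## 4 Summary

A holding portfolio estimated from past data carries information that linear shrinkage does not use. Nested rebalancing extracts it for every covariance matrix and every ratio $p/n$, and under normality it is minimax at each date. Over long horizons it replaces the pole of the loss at $p=n$ by a squared logarithm. The exact long-run constant for fixed $c<1$ remains open, as does the case of a covariance matrix that changes over time.

## 5 Appendix: Proofs

We introduce coordinates, prove five lemmas, and then deduce the theorems. The limit statements hold along every sequence of parameters $(\mu,\Sigma)$, which gives uniformity.

Let $B$ have columns $\mathbf e_2-\mathbf e_1,\dots,\mathbf e_p-\mathbf e_1,\mathbf e_1$. Let $\mathcal G$ be the group of upper triangular matrices with positive diagonal and last diagonal entry $1$. The Cholesky decomposition gives $B^\top\Sigma B=V_{GMV}L^\top L$ with $L\in\mathcal G$. The *coordinates* of a portfolio $w$ are $u=LB^{-1}w$. They satisfy
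$$u_p=1,\qquad \|u\|^2=1+r(w).$$

The matrix $O=V_{GMV}^{-1/2}\Sigma^{1/2}BL^{-1}$ is orthogonal. Let $a_1,\dots,a_n$ be the columns of $O^\top X$ for the current sample, and let $W$ be their sample covariance matrix. Then $w^\top Sw=V_{GMV}\,u^\top Wu$. The coordinates $u^{[k]}$ of $w^{[k]}$ minimize this form over the first $k$ entries of $u$. We write
$$\langle u,y\rangle_j=\sum_{l>j}u_ly_l,\qquad v_j=\langle u,u\rangle_j\ge1\qquad(0\le j\le d).$$

For $j=0$, the right side of (5.1) below is the risk kernel of Chen et al. (2026).

**Lemma 5.1.** *Let $u$ be independent of the sample, with $\|u\|=O_P(1)$. Fix $\epsilon\in(0,1)$ and put $k_0=\min(d,\lfloor(1-\epsilon)n\rfloor)$. Then $\max_{k\le k_0}\|u^{[k]}\|=O_P(1)$. For deterministic sequences $j\le d$ and $k\le l\le k_0$,*
$$\langle u^{[k]},u^{[l]}\rangle_j=v_{j\vee l}+v_l\frac{(k-j)_+}{n-k}+o_P(1), \tag{5.1}$$
$$u^{[k]\top}Wu^{[l]}=(1-l/n)\,v_l+o_P(1). \tag{5.2}$$

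*Proof.* By conditioning, we may take $u$ deterministic and bounded. By the normal equations, the left side of (5.2) equals $u^{[l]\top}Wu^{[l]}$.

*Normal data.* Here (5.2) follows from $(n-1)u^{[l]\top}Wu^{[l]}\sim v_l\chi^2_{n-1-l}$.

Partition $W$ after index $k$ and put $D=((n-1)W_{11})^{-1}$. Then $\|D\|=O_P(1/n)$ and $W_{11}^{-1}W_{12}=D^{1/2}N$, where $N$ is a standard normal matrix independent of $W_{11}$ and of its Schur complement. The last $p-k$ entries of $u^{[k]}$ and $u^{[l]}$ form vectors $\theta,\theta'$ that depend only on that complement. Their first $k$ entries are $-D^{1/2}N\theta$ and $-D^{1/2}N\theta'$.

Partitioning after $l$ instead shows that the first $l$ entries of $u^{[l]}$ have norm $O_P(1)$, and inner product $o_P(1)$ with any bounded deterministic vector. This proves (5.1) for $j\ge k$. In particular, $\theta^\top\theta'=v_l+o_P(1)$.

For $j<k$, the entries $j+1,\dots,k$ contribute a term with conditional mean $\theta^\top\theta'\sum_{j<h\le k}D_{hh}$ and conditional variance $O_P(1/n)$. Since $1/D_{hh}\sim\chi^2_{n-k}$, (5.1) follows.

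*General data.* To absorb the centering, add a coordinate with index $0$, and put $\bar a_h=(1,a_h^\top)^\top$ and $u_0=0$. Then
$$\mathbb E\,\bar a\bar a^\top=\mathrm{Id},\qquad\operatorname{Var}(\bar a^\top A\bar a)\le C\|A\|_F^2\quad\text{for all }A. \tag{5.3}$$
Together with an intercept, $u^{[k]}$ minimizes the quadratic form of $M=n^{-1}\sum_h\bar a_h\bar a_h^\top$ over the entries $0,\dots,k$.

Let $\lambda$ be the least eigenvalue of the block of $M$ indexed by $0,\dots,k_0$, and let $c'=\lim k_0/n<1$. Multiplying each $\bar a_h$ by an independent sign centers it and leaves $M$ unchanged. We use two results on i.i.d. centered isotropic vectors.

- Under (5.3) the Marchenko–Pastur law holds (Bai and Zhou (2008), Theorem 1.1). Hence $\lambda\le(1-\sqrt{c'})^2+o_P(1)$.
- Suppose that squared one-dimensional marginals are uniformly integrable, and that the squared norm of any rank-$h$ projection exceeds $h+o(h)$ with probability $o(1)$, uniformly as $h\to\infty$. Then $\liminf\mathbb E\lambda\ge(1-\sqrt{c'})^2$ (Chafaï and Tikhomirov (2018), Theorem 1.5). Both hypotheses follow from (5.3).

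Since $\lambda\le M_{00}=1$, we conclude that $\lambda\to(1-\sqrt{c'})^2$ in probability. The inequality $\|u^{[k]}-u\|^2\le u^\top Mu/\lambda$ now gives the bound on the maximum.

Replacing $M$ by $M+\eta\,\mathrm{Id}$ moves $u^{[k]}$ by at most $\eta\|u^{[k]}\|/\lambda$, and the minimal value by at most $\eta\|u^{[k]}\|^2$. It therefore suffices to compare general and normal data for fixed $\eta>0$. The squared norms of the minimizers are then at most $\|u\|^2+u^\top Mu/\eta$, which is bounded in $L^2$.

Delete one observation $\bar a$ from $M$, and let $\theta_k$ be the resulting minimizer. Let $H_k$ be the inverse of the block $0,\dots,k$ of the resulting matrix $n(M+\eta\,\mathrm{Id})$, padded with zeros. Then $\|H_k\|\le1/(n\eta)$. Restoring $\bar a$ changes the minimizer and the minimal value by
$$-\frac{(\bar a^\top\theta_k)\,H_k\bar a}{1+\bar a^\top H_k\bar a}\qquad\text{and}\qquad\frac{(\bar a^\top\theta_k)^2}{n(1+\bar a^\top H_k\bar a)} .$$

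Each of our two functionals thus changes by at most three terms of the form $n^{-1}(\bar a^\top\theta)(\bar a^\top\theta')\varphi$. Here $\theta,\theta'$ are independent of $\bar a$, with norms bounded in $L^4$. The factor $\varphi$ is a bounded Lipschitz function of quadratic forms in $\bar a$ whose matrices have norm $O(1/n)$. For the product of the two corrections, this uses $n\|H_k\bar a\|^2\le\bar a^\top H_k\bar a/\eta$.

By (5.3), replacing these quadratic forms by their traces costs $O(n^{-3/2})$ in expectation. The remaining expectation depends on the law of $\bar a$ only through $\mathbb E\,\bar a\bar a^\top$. Exchanging the observations for normal ones, one at a time, therefore changes the mean by $O(n^{-1/2})$. The Efron–Stein inequality bounds the variance by $O(1/n)$. Letting $\eta\downarrow0$ completes the proof. ∎

We say that $u$ has *density* $\rho$ if $\max_j|v_j-v(j/d)|=o_P(1)$, where $v(t)=1+\int_t^1\rho$. All densities below are nonnegative, left-continuous and of bounded variation. These properties are preserved by (2.2).

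**Lemma 5.2.** *Let $u$ have density $\rho$ and be independent of the sample. Let $y$ be the coordinates of (2.1) for a feasible $\psi$. Then $y$ has the density given by (2.2), and $\langle u,y\rangle_j$ converges uniformly in probability to a continuous function of $j/d$.*

*Proof.* Let $\nu$ be the signed measure on $[0,1]$ of total mass one with $\nu([t,1])=\psi(t)$ for $t>0$. Then $y=\int u^{[\lfloor td\rfloor]}\nu(dt)$. Lemma 5.1 and bounded convergence give
$$\langle y,y\rangle_{\lfloor\tau d\rfloor}\to\iint\Big[v(\tau\vee s\vee t)+v(s\vee t)\frac{c\,(s\wedge t-\tau)_+}{x(s\wedge t)}\Big]\nu(ds)\nu(dt).$$
The limit is Lipschitz in $\tau$ and equals $1$ at $\tau=1$. Its negative derivative is, almost everywhere,
$$(1-\psi(\tau))^2\rho(\tau)+c\iint_{[\tau,1]^2}\frac{v(s\vee t)}{x(s\wedge t)}\,\nu(ds)\nu(dt).$$
By Fubini's theorem, $\iint_{[\tau,1]^2}v(s\vee t)\,\nu(ds)\nu(dt)=\sigma(\tau)$. Substituting $1/x(s\wedge t)=1/x(\tau)+\int_\tau^{s\wedge t}c/x^2$ gives (2.2).

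In the same way, $\langle u,y\rangle_{\lfloor\tau d\rfloor}\to\int v(\tau\vee t)\,\nu(dt)$. Monotonicity in $j$ and polarization make both limits uniform. ∎

**Lemma 5.3.** *Let $R\in\mathcal G$ be independent of $u$. Suppose that its entries above the diagonal are i.i.d. $N(0,1)$ and independent of its diagonal. Put $z=Ru$ and $y=R^{-1}g$, where $g$ is a function of $z$ with $g_p=1$. Define*
$$\beta_k=\frac{\langle u,y\rangle_k}{v_k},\qquad s_k=\langle y,y\rangle_k-\beta_k^2v_k,\qquad\xi_k=y_k-\beta_ku_k,\qquad m_k=\frac{g_k-\beta_kz_k}{R_{kk}} .$$
*Then $\beta_d=1$, $s_d=0$, and for $1\le k\le d$,*
$$z_k=R_{kk}u_k+\sqrt{v_k}\,\varepsilon_k,\qquad\xi_k=m_k-\sqrt{s_k}\,\zeta_k/R_{kk}, \tag{5.4}$$
$$\beta_{k-1}-\beta_k=u_k\xi_k/v_{k-1},\qquad s_{k-1}-s_k=\xi_k^2\,v_k/v_{k-1}. \tag{5.5}$$
*The variables $\varepsilon_k,\zeta_k$ are i.i.d. $N(0,1)$ and independent of $(u,\operatorname{diag}R)$. Let $\mathcal F_k$ be generated by $u$, $\operatorname{diag}R$, $z$, and the rows of $R$ and variables $\zeta_l$ with index above $k$. Then $\beta_k,s_k,m_k$ are $\mathcal F_k$-measurable, and $\zeta_k$ is independent of $\mathcal F_k$.*

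*Proof.* Back substitution shows that $y_{k+1},\dots,y_p$ are $\mathcal F_k$-measurable. The vectors $(u_l)_{l>k}$ and $(y_l-\beta_ku_l)_{l>k}$ are orthogonal, with squared norms $v_k$ and $s_k$. Let $\varepsilon_k$ and $\zeta_k$ be the components of $(R_{kl})_{l>k}$ along them. If $s_k=0$, let $\zeta_k$ be an auxiliary normal variable.

The field $\mathcal F_k$ involves $(R_{kl})_{l>k}$ only through $\varepsilon_k$, which gives the independence statements. The $k$th rows of $Ru=z$ and $Ry=g$ give (5.4). The identities (5.5) follow by expanding the definitions. ∎

We call $u$ *normal with density $\rho$* if it can be coupled with independent variables $\tilde u_k\sim N(0,\rho(k/d)/d)$ so that $\sum_{k\le d}(u_k-\tilde u_k)^2=o_P(1)$. We take $\tilde u$ independent of later samples and include it in $\mathcal F_k$.

**Lemma 5.4.** *For normal returns, the coordinates of $\hat w_i$ have a law that does not depend on $\Sigma$, and they are normal with density $\rho_i$.*

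*Proof.* The vectors $a_h$ are standard normal, which gives the first claim. The portfolio $\hat w_0$ arises from $u=\mathbf e_p$, which has density zero, by taking $\psi\equiv1$. It therefore suffices to show that one nested step preserves normality.

Choose $k_0$ as in Lemma 5.1 with $\psi(k/d)=0$ for $k>k_0$. Let the first $k_0$ rows of $R$ be those of the upper Cholesky factor of $(n-1)W$. By Bartlett's decomposition they have the form required in Lemma 5.3, with $R_{kk}^2\sim\chi^2_{n-k}$. Complete $R$ with independent rows of the required form.

The vector $Ru^{[k]}$ equals $z$ with its first $k$ entries set to zero. Lemma 5.3 therefore applies with $g_k=(1-\psi(k/d))z_k$.

For $k>k_0$ we have $y_k=u_k$. For $k\le k_0$, (5.4) expresses $y_k$ as a linear combination of $u_k$, $\varepsilon_k/\sqrt d$ and $\zeta_k/\sqrt d$. By Lemma 5.2, its coefficients converge uniformly to bounded Riemann integrable functions of $k/d$. Replace the coefficients by their limits and $u$ by $\tilde u$. This changes $y$ by $o_P(1)$ in norm and gives independent centered normal entries, with variances $\tilde\rho(k/d)/d$ for some Riemann integrable $\tilde\rho$.

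By the law of large numbers and Lemma 5.2, $\tilde\rho=\rho_i$ almost everywhere. Adjusting the variances to $\rho_i(k/d)/d$ thus costs another $o_P(1)$. ∎

**Lemma 5.5.** *In Lemma 5.3, let $u$ be normal with density $\rho$, let $p/n\to c$, and fix $\epsilon\in(0,1)$. Suppose that $R_{kk}^2\sim\chi^2_{n-k+1}$ for $k\le n\wedge d$ and $R_{kk}^2=\epsilon n$ for $n<k\le d$. Then, for every sequence of measurable functions $g$,*
$$\|y\|\ge\sqrt{1+\Phi}-C\sqrt\epsilon-o_P(1),$$
*where $C$ depends only on $c$ and $\rho$.*

*Proof.* We work on the event $\mathcal E=\{\|y\|^2\le1+\Phi\}$, and orders in probability refer to this event. With probability tending to one, $\|R\|\le C\sqrt n$ and $\|z\|\le C\sqrt n$. Since $g=Ry$, we may assume that $\|g\|\le C\sqrt n$ everywhere.

On $\mathcal E$ we have $\beta_k^2\le1+\Phi$ and $s_k\le1+\Phi$. By (5.5), $\|\xi\|^2\le v_0(1+\Phi)$ and $\sum_k|\beta_{k-1}-\beta_k|\le\|u\|\|\xi\|$. We also use the following fact, which is obtained by stopping the martingale and applying Chebyshev's inequality.

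(M) If $\theta_k$ is $\mathcal F_k$-measurable and $\sum\theta_k^2=o_P(1)$, then $\sum\theta_k\zeta_k$ and $\sum\theta_k(\zeta_k^2-1)$ are $o_P(1)$.

Split $\{1,\dots,d\}$ into
$$J_1=\{k\le(1-\epsilon)n\},\qquad J_2=\{(1-\epsilon)n<k\le n\},\qquad J_3=\{k>n\}.$$
Put $x_k=1-k/n$ for $k\le n$ and $x_k=\epsilon$ on $J_3$. Then $\max_k|R_{kk}/\sqrt n-\sqrt{x_k}|=o_P(1)$. With $\bar v_k=v(k/d)$ and $\tau_k=\rho(k/d)/d$, define
$$\hat u_k=\frac{\tau_k\sqrt{nx_k}}{nx_k\tau_k+\bar v_k}\,z_k .$$

*Step 1: no function of $z$ correlates with $u-\hat u$.* We claim that, for functions $h(z)$ of uniformly bounded norm,
$$\max_{j\le d}\Big|\sum_{k\le j}(u_k-\hat u_k)h_k(z)\Big|=o_P(1). \tag{5.6}$$

Fix $\eta>0$. Let $A$ be the event that the maximum, with $\tilde u$ in place of $u$, exceeds $\eta$. Let $\mathbb Q$ be the law under which $\Theta=(u,\tilde u,\operatorname{diag}R)$ is unchanged but $z_k=\sqrt{nx_k}\,\tilde u_k+\sqrt{\bar v_k}\,\varepsilon_k$. Under $\mathbb Q$, the vector $\tilde u-\hat u$ is independent of $z$ and has independent centered normal entries of variance $O(1/d)$. A union bound gives $\mathbb Q(A)\le e^{-2\kappa d}$ for some $\kappa>0$ and all large $d$. By Markov's inequality, $\mathbb Q(A\mid\Theta)\le e^{-\kappa d}$ with probability tending to one.

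Given $\Theta$, both laws of $z$ are products of normal laws with variances at least one. Their Kullback–Leibler divergence satisfies
$$\mathrm{KL}\le\frac12\sum_k\Big[(R_{kk}u_k-\sqrt{nx_k}\,\tilde u_k)^2+(v_k-\bar v_k)^2\Big]=o_P(d).$$
The inequality $\mathbb P(A\mid\Theta)\log(1/\mathbb Q(A\mid\Theta))\le\mathrm{KL}+\log2$ now proves (5.6).

*Step 2: how far $\beta$ can move.* By (5.5), $\beta_0-1=\sum_ku_k\xi_k/\bar v_k+o_P(1)$. By the Cauchy–Schwarz inequality, $J_2$ contributes at most $C\sqrt\epsilon+o_P(1)$.

On $J=J_1\cup J_3$ we have $x_k\ge\epsilon$, so $\sum_Jm_k^2=O_P(1)$. By (M), we may replace $\xi_k$ by $m_k$ in the sum over $J$. Up to $o_P(1)$ in norm, $m_k/\bar v_k$ equals $h_k-\beta_kh_k'$ on $J$, where
$$h_k=\frac{g_k}{\bar v_k\sqrt{nx_k}},\qquad h_k'=\frac{z_k}{\bar v_k\sqrt{nx_k}} .$$
Extend $h$ and $h'$ by zero outside $J$, and set $h'=0$ when $\|z\|>C\sqrt n$. Apply (5.6) to both. For $h'$, sum by parts, using the bounded variation of $\beta$. This gives
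$$|1-\beta_0|\le\Big|\sum_J\hat u_km_k/\bar v_k\Big|+C\sqrt\epsilon+o_P(1).$$

On $J_3$ we have $\sum\hat u_k^2\le C\epsilon\|z\|^2/n$, and (M) gives $\sum m_k^2\le\|\xi\|^2+o_P(1)$. So $J_3$ also contributes at most $C\sqrt\epsilon+o_P(1)$. On $J_1$, (5.4) and the law of large numbers give
$$\sum_{J_1}\frac{x_k\hat u_k^2}{\bar v_k^2}\to\int_{\{x\ge\epsilon\}}\frac{x^2\rho^2}{v^2(cv+x\rho)}\le I .$$
Hence
$$|1-\beta_0|\le\Big(I\sum_{J_1}m_k^2/x_k\Big)^{1/2}+C\sqrt\epsilon+o_P(1). \tag{5.7}$$

*Step 3: the cost of moving.* For $k\in J_1$, (5.5) gives
$$\frac{s_{k-1}}{x_{k-1}}-\frac{s_k}{x_k}=\frac1{x_{k-1}}\Big(\xi_k^2\frac{v_k}{v_{k-1}}-\frac{s_k}{n-k}\Big).$$
The ratios $v_k/v_{k-1}$, $x_k/x_{k-1}$ and $R_{kk}^2/(n-k)$ tend to one uniformly on $J_1$. Expand $\xi_k^2$ by (5.4), sum over $J_1$, and apply (M). Since $x_0=1$ and all $s_k\ge0$, we obtain
$$s_0\ge\sum_{J_1}m_k^2/x_k-o_P(1).$$

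Together with (5.7), this yields $1\le|\beta_0|+\sqrt{Is_0}+C\sqrt\epsilon+o_P(1)$. Finally, $\|y\|^2=\beta_0^2v_0+s_0$, so
$$|\beta_0|+\sqrt{Is_0}\le\|y\|\sqrt{1/v_0+I}=\|y\|/\sqrt{1+\Phi}+o_P(1).\qquad∎$$

**Proof of Theorem 2.1.** Lemma 5.2 with $u=\mathbf e_p$ and $\psi\equiv1$ shows that $\hat w_0$ has constant density $c_0/(1-c_0)$. Now apply the lemma at each date. ∎

**Proof of Theorem 2.2.** Since $x+ct=1$ wherever $\sigma\ne0$, integrating (2.2) gives
$$r_i=\int_0^1(1-\psi)^2\rho+\int_0^1c\sigma/x^2 .$$
Put $\beta(t)=1-v(t)^{-1}\int_t^1\psi\rho$ and $\phi=\psi-1+\beta$. Differentiation shows that
$$1-\beta(t)=\int_t^1\frac{\phi\rho}{v},\qquad\int_t^1\psi^2\rho=(1-\beta(t))^2v(t)+\int_t^1\phi^2\rho .$$
It follows that
$$\sigma(t)=\phi(t)^2v(t)+\int_t^1\phi^2\rho,\qquad1+\int_0^1(1-\psi)^2\rho=\beta(0)^2v(0)+\int_0^1\phi^2\rho .$$
Using $\int_0^tc/x^2=1/x(t)-1$, we arrive at
$$1+r_i=\beta(0)^2v(0)+\int_0^1\phi^2\,\frac{cv+x\rho}{x^2},\qquad\beta(0)+\int_0^1\frac{\phi\rho}{v}=1 .$$

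The Cauchy–Schwarz inequality gives $r_i\ge\Phi$, with equality when $\phi=(1+\Phi)q$. The Volterra equation $\psi(t)=\phi(t)+\int_t^1\phi\rho/v$ determines $\phi$ uniquely from $\psi$, so (2.4) attains equality when $c<1$. For $c\ge1$, the truncated function attains the corresponding value with $I$ restricted to $\{x\ge\epsilon\}$. This proves (i).

On $\{x>0\}$ we have $q\rho/v=c^2/(cv+x\rho)+(x/v)'$. Therefore
$$\frac1{1+\Phi}=(1-c)_++\int_0^{\min(1,1/c)}\frac{c^2\,dt}{cv+x\rho}.$$
For $\rho\equiv r$ the denominator is $c+r+cr-2crt$, and integration gives (1.2).

In (iii), the first step is strict because $\operatorname{artanh}y>y$. Strictness persists because constant intensities are feasible and (1.1) is strictly increasing in the previous loss. ∎

**Proof of Theorem 2.3.** Restrict attention to $\mu=0$ and $V_{GMV}=1$, so that $\Sigma$ is parametrized by $L\in\mathcal G$. Let $u$ be the coordinates of $\hat w_{i-1}$, and let $n=n_i$. We have $Y_i^\top B=AL$, where $A$ is an $n\times p$ standard normal matrix independent of $u$. By Lemma 5.4, the law of $(A,u)$ does not depend on $L$.

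Let $A=QR'$ be the QR decomposition, with $R'$ upper trapezoidal and with positive diagonal. Define $R\in\mathcal G$ by keeping the first $n\wedge d$ rows of $R'$, adding independent rows for $n<k\le d$ as in Lemma 5.5, and ending with the row $\mathbf e_p^\top$. Let $U$ consist of $Q$ and, if $n\ge p$, of $R'_{pp}$. By Bartlett's decomposition, $R$ satisfies the assumptions of Lemma 5.5, and $U$ is independent of $(R,u)$.

Put $\hat L=RL$ and $z=Ru$. Then $Y_i$ is a function of $(\hat L,U)$, and $\hat w_{i-1}=B\hat L^{-1}z$. The new portfolio therefore has coordinates
$$y=R^{-1}g(z,\hat L,U),\qquad g=\hat LB^{-1}F_p,\qquad g_p=1 .$$

The group $\mathcal G$ is solvable, hence amenable. There are thus probability measures $\pi_j$ on $\mathcal G$ with $\|R\pi_j-\pi_j\|_{TV}\to0$ for every fixed $R\in\mathcal G$, where $R\pi_j$ is the left translate. This is Reiter's condition; see Bondar and Milnes (1981).

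Draw $L$ from $\pi_j$ and let $j\to\infty$ with $p$ fixed. By dominated convergence, the law of $(R,u,U,\hat L)$ is within $o(1)$ in total variation of a law under which $\hat L$ is independent of $(R,u,U)$. Conditioning on $(\hat L,U)$ gives
$$\inf_\Sigma\mathbb P_\Sigma\big(r(F_p)\le\Phi-\delta\big)\le\sup_g\mathbb P\big(\|R^{-1}g(z)\|^2\le1+\Phi-\delta\big).$$
For small $\epsilon$, the right side tends to zero by Lemmas 5.4 and 5.5. ∎

**Proof of Theorem 2.6.** Put $x_0=(1-c)_+$ and $v_\infty=1+r_0(1-1/c)_+$. The density remains $r_0$ for $t>1/c$. For the other values of $t$, use $x\in[x_0,1]$ as the variable, and put $\varrho_i=\rho_i/(cv_\infty)$ and $\mathcal L_i=\int\varrho_i\,dx$. Then $1+r_i=v_\infty(1+\mathcal L_i)$, the density $\varrho_0$ is a positive constant, and (2.2) becomes
$$
\begin{aligned}
\varrho_i(x)&=(1-\psi_i(x))^2\varrho_{i-1}(x)+\frac{\sigma_i(x)}x+\int_{x_0}^x\frac{\sigma_i(y)}{y^2}\,dy,\\
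\sigma_i(x)&=\psi_i(x)^2+\int_{x_0}^x(\psi_i(x)-\psi_i(y))^2\varrho_{i-1}(y)\,dy .
\end{aligned}\tag{5.8}
$$

*Lower bounds.* Let $\lambda_i=\prod_{j=i+1}^T(1-\psi_j)^2$ and $A_i(x)=x^{-1}\int_x^1\lambda_i$. Iterating (5.8) and using $\sigma_i\ge\psi_i^2$ gives
$$\mathcal L_T\ge\varrho_0\int\lambda_0\,dx+\sum_{i=1}^TE_i,\qquad E_i=\int\psi_i^2\,(\lambda_i+A_i)\,\frac{dx}x . \tag{5.9}$$

Define $f(\lambda)=\lambda(2-\log\lambda)$ on $[0,1]$ and $f(\lambda)=2+\log\lambda$ on $[1,\infty)$. Let $h(\lambda)=\lambda f'(\lambda)$, which equals $\lambda(1-\log\lambda)$ and $1$ on these two ranges. The function $m\mapsto f(m^2)$ is continuously differentiable, and its second derivative is at least $-2$ for $m\ne0$. Hence, for all real $\psi$,
$$f(\lambda)-f((1-\psi)^2\lambda)\le2\psi h(\lambda)+\psi^2\lambda . \tag{5.10}$$

For every $s>0$ we have $h(\lambda)\le s\lambda+e^{-s}$. If $s(A)$ solves $e^{-s}=sA$, this gives $h(\lambda)\le s(A)(\lambda+A)$. Since $-A_i'=(\lambda_i+A_i)/x$,
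$$\int\frac{h(\lambda_i)^2}{\lambda_i+A_i}\,\frac{dx}x\le\int_0^\infty s(A)^2\,dA=\int_0^\infty2e^{-s}\,ds=2 . \tag{5.11}$$

Take $\epsilon>0$ with $x_0\le\epsilon<1$, and integrate (5.10) over $[\epsilon,1]$ against $dx/x$. By (5.11) and the Cauchy–Schwarz inequality,
$$\int_\epsilon^1\big(f(\lambda_i)-f(\lambda_{i-1})\big)\frac{dx}x\le2\sqrt{2E_i}+E_i .$$
Sum over $i$, and use $f(\lambda_T)=2$, $f(\lambda_0)\le2\sqrt{\lambda_0}$ and (5.9). The Cauchy–Schwarz inequality then gives
$$\log\frac1\epsilon\le\sqrt{2T\mathcal L_T}+\frac{\mathcal L_T}2+\sqrt{\frac{\mathcal L_T}{\varrho_0\epsilon}} .$$
For $c<1$, the choice $\epsilon=x_0$ gives the lower bound in (i). For $c\ge1$, choose $\epsilon=\log^2T/T$. Then either $\mathcal L_T>\epsilon$ or $\sqrt{2T\mathcal L_T}\ge\log T-2\log\log T-O(1)$. This gives the lower bound in (ii).

*Upper bounds.* Let $\psi_i=\alpha_ix\,1\{x\ge\epsilon\}$ with $0\le\alpha_i\le1$. The density is unchanged for $x<\epsilon$. For $x\ge\epsilon$, (5.8) gives
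$$\varrho_i(x)\le(1-\alpha_ix)^2\varrho_{i-1}(x)+2\alpha_i^2x\Big(1+\int_{x_0}^x\varrho_{i-1}\Big). \tag{5.12}$$

For $c\ge1$, take $\epsilon=1/T$ and $\alpha_i=\frac14T^{-i/T}$. Put $\kappa=T^{1/T}-1\sim\log T/T$. Induction in (5.12) gives $\varrho_i\le M:=\max(\varrho_0,1)$. Moreover, $\sum_{j>i}\alpha_j=(\alpha_i-\alpha_T)/\kappa$ and $\alpha_T/\kappa\to0$. Hence
$$\mathcal L_T\le O(\kappa)+(1+o(1))\sum_{i=1}^T2\alpha_i^2\int_0^1x(1+Mx)e^{-2x\alpha_i/\kappa}\,dx .$$
The $i$th summand is at most $\frac12\kappa^2\big(1+M\min(1,\kappa/\alpha_i)\big)$. For each $\delta>0$, $\kappa/\alpha_i\to0$ uniformly in $i\le(1-\delta)T$. Thus $\mathcal L_T\le(1+o(1))T\kappa^2/2$, which proves (ii).

For $c<1$, take $\epsilon=x_0$, and fix $\delta\in(0,1)$ and $\bar\theta>0$. Use linear shrinkage at the first $\lfloor\delta T\rfloor$ dates. By (1.1), this leaves a constant density of at most $C/(\delta T)$. Renumber the remaining dates $1,\dots,T'$, and put
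$$G(\theta)=\Big(2\int_{x_0}^1xe^{-2\theta x}dx\Big)^{1/2}.$$
Choose $\bar\theta=\theta_0>\dots>\theta_{T'}=0$ so that the integrals of $G$ over $[\theta_i,\theta_{i-1}]$ are equal, and set $\alpha_i=\theta_{i-1}-\theta_i=O(1/T)$. By (5.12), the loss remains $O(1/T)$ throughout, and
$$\mathcal L_T\le\frac{Ce^{-2\bar\theta x_0}}{\delta T}+(1+o(1))\sum_i\alpha_i^2G(\theta_i)^2\le\frac{Ce^{-2\bar\theta x_0}}{\delta T}+\frac{1+o(1)}{T'}\Big(\int_0^\infty G\Big)^2 .$$
Let $T\to\infty$, then $\bar\theta\to\infty$, then $\delta\to0$.

It remains to bound $\int G$. We have $\int_{x_0}^1xe^{-sx}dx\le\min\{\frac12,(1+sx_0)e^{-sx_0}/s^2\}$. Substituting $s=2\theta$ and splitting at $\sqrt2$ and $2/x_0$ gives
$$\sqrt2\int_0^\infty G\le1+\log\frac{\sqrt2}{x_0}+\frac{\sqrt3}e<\ell+2 .\qquad∎$$

**Proof of Theorem 2.8.** Write $x_j=x(t_j)$. Pass to a subsequence along which the numbers $v_{\lfloor t_jd\rfloor}$ of $\mathbf b$ converge, with limits $1+r_0=V_0\ge\dots\ge V_m=1$.

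By Lemma 5.1, both $\hat K/V_{GMV}$ and $(w_j^\top\Sigma w_l/V_{GMV})_{j,l}$ converge to $K_{jl}=V_{j\vee l}/x_{j\wedge l}$. This matrix is positive definite, because $K_{jl}=V_jV_l\min\{(x_jV_j)^{-1},(x_lV_l)^{-1}\}$ and $x_jV_j$ is strictly decreasing. Hence $\hat\nu$ converges to the unique minimizer of $\nu^\top K\nu$ subject to $\mathbf 1^\top\nu=1$. By (5.1), the new numbers $V_j$ also converge, so the argument can be repeated. All limits are continuous functions of the initial vector $V$.

The linear rule has weights $(1-\psi,0,\dots,0,\psi)$ with $0<\psi<1$, so each step is at least as good as a linear step. If equality holds, the first-order condition makes $(1-\psi)V_j+\psi/x_j$ constant in $j$. Then $V$ lies in the span of $1$ and $1/x$.

If this happens at the first date, the new vector is
$$1+(1-\psi)^2(V_j-1)+\psi^2(x_j-x_m)/x_m .$$
It lies outside that span, since $1$, $1/x$ and $x$ are linearly independent on three points. One of the first two steps is therefore strict. Monotonicity of (1.1) gives a strict inequality at every date $i\ge2$. Since the initial vectors $V$ range over a compact set, the gap is bounded below uniformly. ∎
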